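# Average consensus with bounded gain on weighted digraphs with $N+O(\log^2N)$ arcs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The directed cycle is the sparsest network that delivers average consensus, but $N$ double integrators on it need a gain of order $N^2$. We ask how many arcs it takes to stop this growth. For every $N$ we construct a balanced weighted digraph with $N+O(\log^2N)$ arcs, weighted degrees at most 1 and cuts bounded below by a constant, all of whose nonzero Laplace eigenvalues equal 1. Passifiable agents reach average consensus on it with a gain independent of $N$. Conversely, suppose every cut is at least the gain divided by a fixed power of $\log N$. Then double integrators on $N+o((\log N/\log\log N)^2)$ arcs need gain at least $N^{1-o(1)}$. With no condition on cuts, the same bound holds for $N+o(\log N/\log\log N)$ arcs.

## 1 Introduction

Consensus networks use two resources, communication arcs and control gain. Junussov [1] computed one end of the trade-off between them. The directed cycle gives average consensus with only $N$ arcs, and double integrators synchronize on it exactly when the gain exceeds $\frac12\cot^2(\pi/N)$. Related scaling obstructions are studied in [3]. This paper asks how many arcs beyond $N$ are needed for average consensus with bounded gain.

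The best spectrum for synchronization has all nonzero Laplace eigenvalues equal. Directed trees have it [4], but they follow a leader instead of averaging. Binary de Bruijn digraphs have it and do average [5], using about $2N$ arcs.

Results for cycles with few added arcs give rates that vanish as $N$ grows. Rewiring a directed cycle at $m\approx N^{1/\rho}$ places, $\rho>1$, gives a spectral gap of at least $m/N$ up to logarithms [6]. Adding a fixed number $m$ of random edges to a biased cycle gives mixing time of order $N^{(m+2)/(m+1)}$ [7]. This suggests that a positive fraction of $N$ extra arcs is needed.

We show that $O(\log^2N)$ extra arcs suffice when the weights may be chosen freely (Theorem 1). For double integrators, the exponent 2 is optimal among networks without narrow cuts (Theorem 2). For arbitrary weights, order $\log N/\log\log N$ extra arcs are necessary (Theorem 3). As in [1], the results concern asymptotic convergence only.

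## 2 Theoretical study

### 2.1 Preliminaries and notations

The letters $K$ and $c$ denote positive absolute constants, which may change between formulas.

A weighted digraph on $N\ge2$ nodes has no self-loops and has weights $w_{ij}>0$ on its arcs. Put $d_i=\sum_jw_{ij}$, $D=\operatorname{diag}(d_i)$, $W=(w_{ij})$ and $L=D-W$. The digraph is *balanced* if $\mathbf 1^TL=0$. Define

$$k=\max_i d_i,\qquad \varphi=\min_{\emptyset\ne S\subsetneq\{1,\dots,N\}}\ \sum_{i\in S,\,j\notin S}w_{ij},\qquad \Gamma=k/\varphi\ge1 .$$

We call $k$ the *gain*. The ratio $\Gamma$ does not change when all weights are scaled. A strongly connected digraph with $N+m$ arcs of equal weight has $\Gamma\le m+1$.

### 2.2 Problem statement and assumptions

The agents and the controller are those of [1], with the gains absorbed into the weights:

$$\dot x_i=Ax_i+Bu_i,\qquad y_i=C^Tx_i,\qquad u_i=-g^T\sum_jw_{ij}(y_i-y_j).$$

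*Average consensus* means that $x_i(t)-e^{At}\frac1N\sum_jx_j(0)\to0$ for all $i$ and all initial states.

**A1)** *The function $g^TC^T(sI-A)^{-1}B$ is hyper-minimum-phase: its numerator is Hurwitz, has degree $\dim x_i-1$ and has positive coefficients.*

Under A1 there is $\varkappa_0$ such that $A-\varkappa Bg^TC^T$ is Hurwitz for all $\varkappa>\varkappa_0$ [9].

### 2.3 Delay networks

A *delay network* is a connected directed multigraph, with loops allowed, in which each link $e$ has a flow $f_e>0$ and an integer delay $\ell_e\ge0$. Links of delay zero are *instant*. The others are *lines*, and every line must have flow exactly 1. The *mass* is the sum of all delays.

The network is *closed* if inflow equals outflow at every vertex $v$. Their common value is denoted $f(v)$. It is *open with flow $F$* if this holds after counting an external inflow $F$ at an entrance $\alpha$ and an external outflow $F$ at an exit $\omega$. Put

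$$S(z)_{vv'}=\frac1{f(v)}\sum_{e:v\to v'}f_ez^{\ell_e},\qquad \Delta(z)=\det(I-S(z)).$$

Think of a particle that chooses links in proportion to their flows. In an open network its total delay has generating function

$$G(z)=\frac F{f(\omega)}\,[(I-S(z))^{-1}]_{\alpha\omega}.$$

A closed network of mass $N$ defines an $N\times N$ matrix $P$ as follows. Replace each line $e$ by a directed path of $\ell_e$ agents with unit weights. Join the last agent of $e$ to the first agent of $e'$ with weight $Q_{ee'}$, the probability that $e'$ is the next line taken after $e$.

**Lemma 1.** *The matrix $P$ is doubly stochastic, and $\det(I-zP)=\Delta(z)/\Delta(0)$.*

*Proof.* Write $S(z)=S_0+E_-ZE_+$, where $Z=\operatorname{diag}(z^{\ell_e})$ is indexed by lines. Here $(E_-)_{ve}=1/f(v)$ if $v$ is the tail of $e$, $(E_+)_{ev}=1$ if $v$ is its head, and the other entries vanish.

A closed network is strongly connected, so a line can be reached from every vertex. Hence $I-S_0$ is invertible and $Q=E_+(I-S_0)^{-1}E_-$. With $f=(f(v))_v$ we have

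$$(I-S_0)\mathbf 1=E_-\mathbf 1,\qquad f^T(I-S_0)=\mathbf 1^TE_+,\qquad f^TE_-=\mathbf 1^T .$$

So $Q$, and therefore $P$, is doubly stochastic. Eliminating all agents except the first of each line gives $\det(I-zP)=\det(I-ZQ)$. Finally, $\Delta(z)=\det(I-S_0)\det(I-ZQ)$. ∎

An open network of mass $M$ and flow $F$ is a *lag* if, with $\tau=M/F$,

$$G(z)=\frac1{1+\tau(1-z)}\quad\text{and}\quad \Delta(z)\text{ is a nonzero multiple of }1+\tau(1-z).$$

One vertex with $M$ loops of delay 1 is a lag for every $F$, but it produces a dense matrix. Two operations will build sparse lags.

**Lemma 2.** *Take a lag of mass $M$ and flow $F$.*

*(i) Add an instant link $\omega\to\alpha$ of flow $F-F'$. For $0<F'<F$ the result is a lag of mass $M$ and flow $F'$. For $F'=0$ it is a closed network whose $\Delta$ is a nonzero multiple of $1-z$.*

*(ii) Embed the lag in an open network of flow $F'$, so that its external flows are carried by new links and no new link lies on a cycle. Let $\pi_0/F'$ and $\pi_1/F'$ be the generating functions of the delay collected on new links, restricted to particles that miss and that visit the lag, respectively. If*

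$$\pi_1(z)+(1+\tau(1-z))\,\pi_0(z)=F',\tag{1}$$

*then the new network is a lag of mass $\tau F'$.*

*Proof.* (i) Put $\theta=1-F'/F$. The rank-one change multiplies $\Delta$ by $1-\theta G$ and replaces $G$ by $(1-\theta)G/(1-\theta G)$. Both claims follow by substitution.

(ii) Block triangularity leaves $\Delta$ unchanged. The new generating function is $(\pi_0+\pi_1G)/F'$, which equals $G$ by (1). Each new line is used with probability $1/F'$, so the added mass is $\pi_0'(1)+\pi_1'(1)$. Differentiating (1) shows that this equals $\tau\pi_0(1)=\tau(F'-F)$. ∎

We refer to (i) as *lowering the flow*.

The simplest instances of (ii) are *buffers*. Given a lag of flow 8, add a new entrance $\alpha'$, a new exit $\omega'$ and an instant link $\alpha'\to\omega'$ of flow $8/\tau$.

- An *input buffer* also has eight lines $\alpha'\to\alpha$ of delay 1 and an instant link $\omega\to\omega'$ of flow 8.
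- An *output buffer* instead has an instant link $\alpha'\to\alpha$ of flow 8 and eight lines $\omega\to\omega'$ of delay 1.

In both cases $\pi_0=8/\tau$ and $\pi_1=8z$. So (1) holds and the mass grows by 8.

### 2.4 Cascades

The next device satisfies (1) using long lines, each with flow exactly 1.

A *stage* has integer parameters $\rho\ge0$, $\nu\ge1$, $\delta\ge0$. Its vertices are inputs $U,V$, outputs $U',V'$ and inner vertices $X,Y$. With $\varepsilon=1/(2\rho+1)$, its links are as follows. Links of zero flow are omitted.

| links | flow | delay |
|---|---|---|
| $U\to U'$, $V\to Y$ | $1$ | $\delta$ |
| $U\to X$, $V\to V'$ | $1$ | $\delta+\nu$ |
| $X\to U'$, $Y\to V'$ | $1-\varepsilon$ | $0$ |
| $X\to V'$, $Y\to U'$ | $\varepsilon$ | $0$ |

Each input and output carries flow 2.

A *cascade* is a series of $p$ stages with $\nu=2^{p-1},\dots,2,1$. The parameter $\rho$ starts at $\rho_0$ and is replaced by $2\rho+1$ after each stage. Let $\bar\delta$ be the sum of the parameters $\delta$. Feed undelayed flow 2 into each input of the first stage. Let $\xi(z)$ and $\eta(z)$ be the delay generating functions of the flows reaching the last $U'$ and $V'$, so that $\xi(1)=\eta(1)=2$.

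**Lemma 3.** *With $R=(\rho_0+1)2^p-1$,*

$$\xi+\eta+R(1-z)\xi=z^{\bar\delta}\big[4+2\rho_0(1-z^{2^p})\big].\tag{2}$$

*Proof.* Consider one stage with inputs $\xi,\eta$ and outputs $\xi',\eta'$. The table gives

$$\xi'+\eta'=\tfrac12z^\delta(1+z^\nu)(\xi+\eta),\qquad (2\rho+1)\xi'=\tfrac12z^\delta\big[\xi+\eta+2\rho(1+z^\nu)\xi\big].$$

Therefore

$$\xi'+\eta'+(2\rho+1)(1-z^\nu)\xi'=z^\delta\big[\xi+\eta+\rho(1-z^{2\nu})\xi\big].$$

These identities telescope along the cascade. ∎

### 2.5 Sparse digraphs with a single nonzero eigenvalue

**Theorem 1.** *For every $N\ge2$ there is a doubly stochastic $N\times N$ matrix $P$ with at most $N+K\ln^2N$ nonzero entries and with eigenvalues $1,0,\dots,0$. The digraph with Laplace matrix $I-P$ has $k\le1$ and $\varphi\ge c$.*

*Proof.* **Construction.** For each $M\ge1$ we build a lag $\mathcal N_M$ of mass $M$ and flow 8. For $M<528$ take one vertex with $M$ loops.

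For $M\ge528$ put $\tau=(M-16)/8$. Choose $p$ with $\tau/4<2^p\le\tau/2$, so that $p\ge5$. Let $n$ be the power of two with $p\le n<2p$. Take two cascades.

- The *long* cascade has $p$ stages, $\rho_0=0$, all $\delta\ge1$ and $\bar\delta=n$. Here $R_1=2^p-1$, and the right side of (2) is $4z^n$.
- The *short* cascade has $\log_2n$ stages, $\rho_0=2$ and all $\delta=0$. Here $R_2=3n-1$, and the right side of (2) is $8-4z^n$.

The delays $\delta\ge1$ will keep $P$ sparse, and the short cascade cancels their effect.

Both $R_i$ are at most $\tau/2$. The integer $M'=8\tau-2(R_1+R_2)$ satisfies $6\tau\le M'\le\frac{15}{16}M$. Take $\mathcal N_{M'}$ and lower its flow to $M'/\tau$. Add a new entrance $\alpha'$, a new exit $\omega'$ and the following instant links:

- flow 2 from $\alpha'$ to each of the four cascade inputs;
- flow $2R_i/\tau$ from the last $U'$ of cascade $i$ to $\omega'$;
- all remaining flow from the cascade outputs to $\alpha$;
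- flow $M'/\tau$ from $\omega$ to $\omega'$.

Then $\pi_0=\sum_iR_i\xi_i/\tau$ and $\pi_1=\sum_i(\xi_i+\eta_i)-\pi_0$. By Lemma 3, the left side of (1) equals $4z^n+(8-4z^n)=8$. We obtain a lag of mass $8\tau$ and flow 8.

Now add an input buffer and then an output buffer, lowering the flow to 8 after each. This completes one *round* and gives $\mathcal N_M$.

Close $\mathcal N_N$ by Lemma 2(i). Lemma 1 gives a doubly stochastic $P$ with $\det(I-zP)=1-z$.

**Number of entries.** There are $O(\ln N)$ rounds, where the initial vertex counts as a round. Hence there are $O(\ln^2N)$ lines. It suffices to count pairs with $Q_{ee'}>0$.

A path from outside $\mathcal N_M$ into $\mathcal N_{M'}$ uses a line of the input buffer. A path in the opposite direction uses a line of the output buffer. So $Q_{ee'}>0$ only if $e$ and $e'$ belong to the same round or to consecutive rounds.

A line in a long cascade, outside its first and last stages, has at most four successors and four predecessors. Such lines account for $O(\ln^2N)$ pairs. Each round has only $O(\ln\ln N)$ other lines, and these account for $O(\ln N\,(\ln\ln N)^2)$ pairs.

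**Cuts.** All $f(v)$ are bounded by an absolute constant. Call a link *thick* if its flow is at least $1/2$. Thick links connect the network when directions are ignored.

For each vertex $v$ there are lines $e_-(v)$ and $e_+(v)$ such that a path of boundedly many thick instant links leads from the head of $e_-(v)$ through $v$ to the tail of $e_+(v)$. To see this, use the following facts.

- Every stage input emits a line.
- Every stage output receives a line, except $U'$ in a short cascade, which has the thick link from $X$.
- The vertices $X$ and $Y$ have thick links in and out.
- Each cascade output sends flow at least 1 to the inner entrance.
- Each entrance and exit is boundedly many thick links after, and before, a line of a buffer, a cascade or the initial vertex.

Consequently $Q\ge c$ on the following pairs:

- $(e_-(v),e_+(v))$, for every vertex $v$;
- $(e_-(v),e_+(v'))$, for every thick instant link $v\to v'$;
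- $(e_-(v),e)$ and $(e,e_+(v'))$, for every line $e:v\to v'$.

These pairs connect all lines. So every cut of the digraph is crossed, in some direction, by an arc of weight at least $c$. By balance the two directions have equal total weight, and $\varphi\ge c$. ∎

**Corollary.** *Let A1 hold. With weights $w_{ij}=\varkappa P_{ij}$, $i\neq j$, average consensus is reached for every positive $\varkappa>\varkappa_0$ and every $N$.*

*Proof.* By balance the mean state satisfies $\dot{\bar x}=A\bar x$. Triangularize $I-P$ on $\mathbf 1^\perp$. Every diagonal block of the disagreement dynamics is then $A-\varkappa Bg^TC^T$. ∎

**Remark.** Since $P^{N-1}=\mathbf 1\mathbf 1^T/N$, the same matrix averages exactly in discrete time. For $N\ge528$ it contains a line of between $(N-16)/64$ and $N/2$ agents. This has two consequences.

First, $I-P$ has a Jordan block of size at least $(N-16)/64$. A block of size 2 was observed at the extremal gains in [1].

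Second, the edge expansion $\min_{0<|S|\le N/2}|S|^{-1}\sum_{i\in S,j\notin S}P_{ij}$ is at most $64/(N-16)$. Mehta and Schulman [8] proved that the edge expansion of a doubly stochastic matrix is at least its spectral gap divided by $35N$. They gave examples with gap 1 and expansion at most $N^{-1/2}$. Theorem 1 attains the order of their lower bound.

## 3 Double-integrator networks

### 3.1 Agents description

From now on, as in [1],

$$A=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad B=\begin{pmatrix}2\\0\end{pmatrix},\qquad C=\begin{pmatrix}1/2\\1/2\end{pmatrix},\qquad g=1.$$

Consensus requires the zero eigenvalue of $L$ to be simple. The limit is the average exactly when $\mathbf 1^TL=0$. Together with [1, Theorem 5] or [2], this shows that average consensus is equivalent to the following condition.

**A2)** *The digraph is balanced and strongly connected, and every nonzero eigenvalue of $L$ satisfies $\operatorname{Re}\lambda>\sin^2(\arg\lambda)$.*

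In particular, every positive gain works on the digraphs of Theorem 1.

Throughout this section A2 holds, $N\ge3$, and there are at most $N+m$ arcs with $m\ge1$. The idea of the lower bounds is that A2 forces the durations of closed walks to be spread evenly, while a digraph with few branchings has few possible durations.

### 3.2 Strings and loops

An arc is *plain* if it is the only arc out of its tail and the only arc into its head. If the digraph is a cycle, declare one arc non-plain. At most $4m$ arcs are non-plain. Deleting them leaves $b\le4m$ directed paths, called *strings*. By balance, the $\ell_\sigma$ nodes of a string $\sigma$ share one degree $d_\sigma$.

Consider the random walk that waits at $i$ for an exponential time of rate $d_i$ and then jumps to $j$ with probability $w_{ij}/d_i$. An *excursion* from $v$ is this walk started at $v$ and stopped at its first return.

A *loop* is a closed walk with a marked starting point. Give a loop of $n$ steps a mass equal to $1/n$ times the product of its jump probabilities, and equip it with independent waiting times. Let $\mu$ be the resulting measure and $T$ the total duration. We use three standard facts; see [11] for the first two.

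**(F1)** $\mu(T\in dt)=h(t)\,dt/t$, where $h(t)=\operatorname{tr}e^{-tL}-\sum_ie^{-td_i}$. In particular $h\ge0$.

Indeed, $\int e^{-sT}d\mu=-\ln\det(I-(sI+D)^{-1}W)$ for $s>0$. Differentiation gives $\int Te^{-sT}d\mu=\int_0^\infty e^{-st}h(t)\,dt$.

**(F2)** Up to the position of the mark, the restriction of $\mu$ to loops visiting $v$ exactly $j$ times is $1/j$ times the law of $j$ successive excursions from $v$.

This follows by moving the mark to one of the $j$ visits.

**(F3)** An excursion from $v$ visits $i$ on average $d_i/d_v$ times. Between successive traversals of an arc of weight $w$, the mean number of visits to $i$ is $d_i/w$.

These are the cycle formulas for the jump chain, whose invariant measure is $(d_i)$.

**Lemma 4.** *Put $t_*=16\ln^3N$. For $t\ge t_*$,*

$$\operatorname{tr}e^{-tL}\ge1-1/N,\qquad h(t)\le H:=Km\ln^2N .$$

*Consequently, for $a\ge2t_*$ and $0<\delta\le1/2$,*

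$$\mu(|T-a|\le\delta a)\le4H\delta.\tag{3}$$

*Proof.* Call an eigenvalue *slow* if $\operatorname{Re}\lambda\le1/2$. By A2, a nonzero slow eigenvalue has $|\arg\lambda|<\pi/4$ and $|\operatorname{Im}\lambda|\le\sqrt2(\operatorname{Re}\lambda)^{3/2}$.

If $\operatorname{Re}\lambda\le2\ln N/t$, then $\lambda$ is slow and $t|\operatorname{Im}\lambda|\le1$, so $\operatorname{Re}e^{-t\lambda}>0$. Every other eigenvalue has $|e^{-t\lambda}|\le N^{-2}$. The zero eigenvalue contributes 1, and the first inequality follows.

Let $v_1,\dots,v_b$ be the first nodes of the strings. Let $F_i(s)$ be the expectation of $e^{-sT}$ for an excursion from $v_i$, restricted to the event that it avoids $v_1,\dots,v_{i-1}$. By (F2),

$$\int e^{-sT}d\mu=-\sum_i\ln(1-F_i(s)).$$

Each $1-F_i$ is concave and nonnegative on $[0,\infty)$, so its logarithmic derivative is at most $1/s$. Hence $\int_0^\infty e^{-sr}h(r)\,dr\le b/s$. Taking $s=1/t$ gives $\int_0^{2t}h\le e^2bt$.

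Define $\tilde h(\zeta)=\sum_{\lambda\text{ slow}}e^{-\zeta\lambda}-\sum_ie^{-\zeta d_i}$. On the disc $|\zeta-t|\le t/2$ we have $|\arg\zeta|\le\pi/6$, so $|\tilde h|\le2N$. On $J=[3t/4,5t/4]$ we have $|h-\tilde h|\le Ne^{-3t/8}\le1$.

Let $\psi$ be the Taylor polynomial of $\tilde h$ at $t$ of degree $n=\lceil\log_22N\rceil$. Cauchy's estimates give $|\tilde h-\psi|\le1$ on $J$. So the mean of $|\psi|$ over $J$ is at most $2e^2b+2$. Expanding $\psi$ in Legendre polynomials bounds $\max_J|\psi|$ by $\sum_{j\le n}(2j+1)=(n+1)^2$ times this mean. This proves the second inequality, and (3) follows from (F1). ∎

### 3.3 Necessary conditions on the gain

**Theorem 2.** *Let the double integrators reach average consensus on a digraph with at most $N+m$ arcs, where $N\ge3$ and $m\ge1$. Put $\Lambda=\ln(3m\Gamma\ln N)$. Then*

$$\max(k,1)\ge N\exp\Big(-K\Lambda-\frac{Km\Lambda^2}{\ln N}\Big).$$

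*In particular, if $\Gamma\le(\ln N)^{O(1)}$ and $m=o((\ln N/\ln\ln N)^2)$, then $k\ge N^{1-o(1)}$.*

*Proof.* Write $\bar k=\max(k,1)$. We may assume that $\bar k\le N$ and that $\Lambda\le c\ln N$ for a small $c$, since otherwise the claim is trivial for large $K$. Then $N$ is large, and $m$, $\Gamma$ and $H$ are at most a small power of $N$. Put

$$t_1=\max(4t_*,\sqrt N/k),\qquad t_2=N/(2bk).$$

Since $t_2/t_1\ge\sqrt{N/\bar k}\,/(8bt_*)$, it suffices to prove

$$\ln(t_2/t_1)\le K+Km\Lambda^2/\ln N.\tag{4}$$

Assume $t_2>t_1$, and let $E=\{t_1\le T\le t_2\}$. Every degree satisfies $d_i\ge\varphi=k/\Gamma$. Thus $\sum_ie^{-td_i}\le Ne^{-\sqrt N/\Gamma}$ for $t\ge t_1$, and Lemma 4 gives $h(t)\ge1/2$ there. Therefore

$$\mu(E)\ge\tfrac12\ln(t_2/t_1).$$

We bound $\mu(E)$ from above in three steps.

**Loops through a longest string.** Let $y$ be the first node of a longest string. An excursion from $y$ traverses this string, which takes mean time at least $2t_2$. By Chebyshev's inequality, the excursion lasts at most $t_2$ with probability at most $4b/N\le1/2$. By (F2), the loops of $E$ through $y$ have mass at most $\sum_j2^{-j}/j<1$.

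**Complicated loops avoiding $y$.** Let $v$ be the first node of another string. Every cut contains an arc of weight at least $\varphi/(4m)$, because plain arcs have weight at least $\varphi$ and at most $4m$ arcs are non-plain. So some simple path from $y$ to $v$ uses only such arcs. Let $y=y_0,\dots,y_r=v$, with $r\le b$, be the first nodes of the strings on this path.

A walk started at $y_i$ must reach $y_{i-1}$ before it traverses the arc of the path that enters $y_i$. By (F3), it visits $v$ on average at most $4m\Gamma$ times on the way. Summing over $i$, a walk from $v$ visits $v$ on average at most $\Theta:=4mb\Gamma$ times before reaching $y$. So the probability $\rho_v$ that an excursion from $v$ avoids $y$ satisfies $1/(1-\rho_v)\le\Theta$.

By (F2), the loops that avoid $y$ and visit $v$ exactly $j$ times have mass $\rho_v^j/j$. The sum over all $j$ is at most $\ln\Theta$, and the sum over $j>b\Theta$ is at most $1/b$. Among loops avoiding $y$, it follows that:

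- those passing some string more than $b\Theta$ times have mass at most 1;
- those meeting more than $q$ strings have mass at most $b\ln\Theta/q$.

Choose $q=\lfloor\ln N/(8\ln(1+b^2\Theta))\rfloor$, so that $q\ge c\ln N/\Lambda$.

**The remaining loops.** Group them by the vector $(n_\sigma)$ of the numbers of passages through each string. There are at most $(1+b^2\Theta)^q\le N^{1/8}$ groups. By (F2), each has mass at most 1. Within a group, $T$ has mean $a=\sum_\sigma n_\sigma\ell_\sigma/d_\sigma$ and variance at most $a\Gamma/k$.

If $a<t_1/2$, Chebyshev's inequality bounds the contribution of the group to $\mu(E)$ by $2\Gamma/\sqrt N$.

If $a\ge t_1/2$, at least half of the group's mass satisfies $|T-a|\le\delta a$ with $\delta=2\Gamma^{1/2}N^{-1/4}$. By (3), the whole group has mass at most $8H\delta$.

So all the groups together contribute at most 1. The three steps give $\mu(E)\le3+b\ln\Theta/q$, which proves (4). ∎

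The next bound needs no information about cuts.

**Theorem 3.** *Under the hypotheses of Theorem 2,*

$$\max(k,1)\ge N\,(3m\ln N)^{-Km}.$$

*In particular, if $m=o(\ln N/\ln\ln N)$, then $k\ge N^{1-o(1)}$.*

*Proof.* Put $\Xi=3m\ln N$ and $\beta=8b$. Assign a string to class $j\ge1$ if $k\beta^{-j}<d_\sigma\le k\beta^{1-j}$. Let $b_j$ be the number of strings in class $j$. Let $M_j$ be $\bar k$ plus the total length of the strings in classes $1,\dots,j$. We prove that

$$M_j\le\Xi^{K(b_j+b_{j+1})}M_{j-1}.\tag{5}$$

Multiplying over $j$ then gives the theorem, since $M_0=\bar k$.

We may assume $b_j\ge1$. Let $\ell$ and $d$ be the length and degree of a longest string in class $j$, so that $M_j\le M_{j-1}+b\ell$. If $\ell\le2t_*k$, then (5) is immediate.

Otherwise consider an excursion from the first node of this string. By (F3) and Markov's inequality, each of the following fails with probability at most $1/8$:

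- no string of class above $j+1$ is visited;
- the strings of classes $j$ and $j+1$ are passed at most $\beta^2$ times in total;
- the time spent in classes below $j$ is at most $8M_{j-1}/d$.

Given the numbers of passages, the time spent in classes $j$ and $j+1$ has a mean $a\ge\ell/d\ge2t_*$. Its variance is at most $a\beta^2/d\le a^2\beta^2/\ell$. So it differs from $a$ by more than $3\beta a/\sqrt\ell$ with probability at most $1/9$.

Thus, with probability at least $1/2$,

$$|T-a|\le\delta a,\qquad\delta=8M_{j-1}/\ell+3\beta/\sqrt\ell,$$

where $a$ takes one of at most $(1+\beta^2)^{b_j+b_{j+1}}$ values. Apply (F2) for a single visit, together with (3). Either $\delta>1/2$, or

$$\tfrac12\le4H\delta\,(1+\beta^2)^{b_j+b_{j+1}}.$$

In both cases $\delta\ge\Xi^{-K(b_j+b_{j+1})}$. Since $M_{j-1}\ge1$, this gives $\ell\le\Xi^{K(b_j+b_{j+1})}M_{j-1}$ with a larger $K$, and (5) follows. ∎

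## 4 Examples

### 4.1 Twelve agents

The cancellation behind Theorem 1 can be checked by hand on one small cascade. Take $p=2$, $\rho_0=0$ and all $\delta=0$. Then

$$\xi=1+\tfrac23z+\tfrac13z^2,\qquad\eta=\tfrac13z+\tfrac23z^2+z^3,\qquad\eta+(4-3z)\xi=4 .$$

Send $\xi$ directly to the exit. Send $\eta$ there through a vertex with six loops, which is a lag of flow 2 with $\tau=3$. Condition (1) holds. Closing the network gives a doubly stochastic $12\times12$ matrix with eigenvalues $1,0,\dots,0$.

### 4.2 Linear gain with $O(\ln N)$ extra arcs

The exponent 1 in Theorem 2 cannot be raised. For large $N$ choose $p$ with $N/4<2^p\le N/2$. Form a ring of sections, each consisting of two parallel lines with delays $\delta\ge1$ and $\delta+\nu$. Use $\nu=1,2,\dots,2^{p-1}$, with one more section having $\nu=1$ if $N$ is even. Choose the numbers $\delta$ so that the mass is $N$.

Lemma 1 gives a matrix $P$ with $N+O(\ln N)$ nonzero entries and $\Gamma\le2$. It satisfies $\det(I-zP)=1-\Phi(z)$, where

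$$\Phi(z)=z^{\bar\delta}\,\frac{z^{2^p}-1}{2^p(z-1)}\Big(\frac{1+z}2\Big)^{\epsilon},\qquad\epsilon\in\{0,1\}.$$

Suppose that along a sequence of values of $N$ there are roots $z_N\ne1$ of $\Phi=1$ with $N(|z_N|-1)\to0$. The formula forces $|z_N-1|\le K/N$. So $z_N=e^{s_N/N}$, with $s_N$ bounded and $\operatorname{Re}s_N\to0$.

Along a subsequence, $\Phi(e^{s/N})$ converges locally uniformly to $e^{as}(e^{a's}-1)/(a's)$, with $a\ge0$ and $a'\ge1/4$. On the imaginary axis this limit equals 1 only at $s=0$, where the root is simple. By Hurwitz's theorem $s_N=0$ eventually, which is a contradiction.

Hence the nonzero eigenvalues of $I-P$ have real part at least $c/N$, and a gain of order $N$ ensures A2.

## 5 Reference remarks

The model and the cycle threshold come from [1], and the stability criterion from [1, 2]. Representing long paths by powers of $z$ is a standard device for nonnegative matrices [10]. The reduction of $P$ to $Q$ also appears in [6, Proposition 7]. The loop measure is that of [11]. The polynomial estimate in Lemma 4 is a Nikolskii inequality, and walking backwards along a path is a familiar way to bound hitting times on Eulerian digraphs. A different candidate family for edge expansion of order $1/N$, whose nonnegativity was conjectured, appears in [12].

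## 6 Conclusions

Consider average consensus of the double integrators on weighted digraphs with at most $N+m$ arcs and with $\Gamma$ bounded by a fixed positive power of $\ln N$. For large $N$, the infimum of the admissible gains is as follows.

| extra arcs | infimum of the gain |
|---|---|
| $m=0$ (from [1]) | $\sim N^2/(2\pi^2)$ |
| $K\ln N\le m=o((\ln N/\ln\ln N)^2)$ | $N^{1+o(1)}$ |
| $m\ge K\ln^2N$ | $0$ |

In this class, bounded gain therefore costs $(\ln N)^{2+o(1)}$ extra arcs. Without the condition on cuts, the cost lies between the orders $\ln N/\ln\ln N$ and $\ln^2N$, and its exact order remains open.

The construction uses exactly tuned, unequal weights, and no bound on transients or robustness is claimed. Whether equal weights allow a similar arc count is also open.
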